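\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\bf Parallelizable and distributable algorithms\\ for the overlapping group lasso:\\ the optimal rate is $N^{-4/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large regression problems with an overlapping group lasso penalty are commonly solved by split algorithms. These use only gradients of the loss, products with the group membership matrix, and operations on single groups. Their best known rate is $O(1/N)$ in $N$ iterations, which is called optimal because it cannot be improved for general matrices. We show that for overlapping groups the optimal rate is $N^{-4/3}$, up to logarithmic factors. We give a split algorithm that attains this rate for every pattern of overlaps and every smooth convex loss. It solves no linear system, and the inactive groups enter its guarantee only through a logarithm. We prove a matching lower bound for all split algorithms, even randomized ones with unlimited local computation and a broadcast channel. The exponent $4/3$ holds for all $\ell_q$ group norms with $1<q<\infty$. For the graph-guided fused lasso, in contrast, the rate $1/N$ cannot be improved.
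\end{abstract}

\noindent{\it Keywords:} structured sparsity; operator splitting; acceleration; Bregman divergence; lower complexity bounds; distributed computing

\section{Introduction}\label{sec:intro}

Regression under structured sparsity leads to the problem
\begin{equation}\label{eq:primal}
\min_{x\in\R^p}\ \F(x)=f(x)+h(Kx),
\end{equation}
where $f$ is a convex loss with $L_f$-Lipschitz gradient, $h$ is a simple non-smooth convex function, and the matrix $K$ encodes the structure. A leading instance is the overlapping group lasso,
\begin{equation}\label{eq:ogl}
h(Kx)=\Hc(x)=\sum_{g=1}^{\mathcal G}\lambda_g\|x_{[g]}\|_2 ,\qquad \lambda_g>0 .
\end{equation}
The groups $[g]\subset\{1,\dots,p\}$ are arbitrary, and $Kx$ lists the subvectors $x_{[g]}$.

For disjoint or nested groups the proximity operator of $\Hc$ is explicit (Jenatton et al., 2011), and the accelerated proximal gradient method converges at rate $1/N^2$ (Beck and Teboulle, 2009). For general overlaps there is no explicit formula, and the network flow method of Mairal et al.\ (2011) is specific to $\ell_\infty$ norms. The primal-dual methods of Loris and Verhoeven (2011), Condat (2013) and V\~u (2013) avoid this operator. They need only $\nabla f$, products with $K$ and $K^T$, and groupwise operations, so they are easy to distribute. We call such algorithms \emph{split}.

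Ko, Yu and Won (2019) embedded these methods in a continuum, accelerated all of it, and ran the unaccelerated version on more than a million variables. To state their rate, suppose that a solution $x^\star$ satisfies $\|x^\star\|_2\le R$ and $\Hc(x^\star)\le b$, and put
\[
a=L_fR^2,\qquad c=\|K\|_2\,R\,\Big(\sum_g\lambda_g^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality we may take $b\le c$. Typically $b\ll c$, since $b$ does not count the inactive groups. The accelerated rate is
\begin{equation}\label{eq:old}
O\Big(\frac{a}{N^2}+\frac{c}{N}\Big),
\end{equation}
as it is for the method of Chen, Lan and Ouyang (2014) and for smoothing (Chen et al., 2012). Gradient sliding (Lan, 2016; Lan and Ouyang, 2022) separates the two costs: accuracy $\eps$ takes $O(\sqrt{a/\eps})$ gradients and $O(c/\eps)$ additional products.

The rate \eqref{eq:old} is optimal when $K$ is arbitrary (Ouyang and Xu, 2021). To our knowledge it is also the best worst-case guarantee for a split algorithm on \eqref{eq:ogl}. The $1/N^2$ rate of Liu and Ye (2010) counts outer iterations, each of which evaluates the proximity operator iteratively. The $1/N^2$ rates of Condat, Sadiev and Richt\'arik (2026) rest on strong convexity of the dual, which overlaps destroy. Other work reparametrizes the problem (Poon and Peyr\'e, 2023), reduces its dimension (Bai, Poon and Liang, 2026), or replaces the penalty by a separable one (Qi and Li, 2024).

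The matrices in the known lower bounds are not membership matrices, however. The goal of this paper is to find the true limit of acceleration for \eqref{eq:ogl}. Up to logarithms, the answer is
\begin{equation}\label{eq:new}
\frac{a}{N^2}+\Big(\frac{a}{N^2}\Big)^{1/3}\Big(\frac{b}{N}\Big)^{2/3}.
\end{equation}
When the second term dominates, the optimal number of products is the geometric mean of $\sqrt{a/\eps}$ and $b/\eps$.

We make three contributions. First, we give a split algorithm with rate \eqref{eq:new}. It improves the exponent in \eqref{eq:old} from $1$ to $4/3$, replaces $c$ by $b$, and uses only $O(\sqrt{a/\eps})$ gradients. Second, we prove that no split algorithm does better in terms of $a$ and $b$, even if each group has two variables and each variable lies in two groups. Overlap therefore has an unavoidable cost for split algorithms. Third, we show that the exponent is the same for all $\ell_q$ group norms with $1<q<\infty$, whereas $c/N$ is unavoidable for the graph-guided fused lasso. The two model problems of Ko et al.\ (2019) thus have different complexities; see Table~\ref{tab}.

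\paragraph{\textit{Organization.}}
Section~\ref{sec:model} defines split algorithms. Section~\ref{sec:upper} presents the new algorithm, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:other} treats other penalties, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\paragraph{\textit{Notation.}}
We write $\Lambda=\sum_g\lambda_g$, $\F^\star=\min\F$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. A sum over $g\ni i$ runs over the groups containing $i$. The Bregman divergence of a differentiable convex $\Psi$ is $D_\Psi(x,z)=\Psi(x)-\Psi(z)-\langle\nabla\Psi(z),x-z\rangle$.

\begin{table}[ht]
\centering
\caption{Optimal rates of split algorithms for large $N$, up to logarithmic factors.}\label{tab}
\medskip\small
\begin{tabular}{lll}\hline
Penalty & Rate & Reference\\\hline
Disjoint groups & $a/N^2$ & classical\\
Overlapping groups & $(ab^2)^{1/3}/N^{4/3}$ & Theorems \ref{thm:upper}--\ref{thm:q}\\
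Graph-guided fused lasso & $c/N$ & \eqref{eq:old} and Proposition \ref{prop:fused}\\\hline
\end{tabular}
\end{table}

\section{Split algorithms}\label{sec:model}

Given the groups and weights, let $\mathcal P(L_f,R,b)$ be the class of convex losses with $L_f$-Lipschitz gradient for which \eqref{eq:primal} has a solution with $\|x^\star\|_2\le R$ and $\Hc(x^\star)\le b$.

We define split algorithms broadly, so that the lower bound does not depend on the form of the iteration. There is one processor for each variable. Every processor knows the groups, the weights, $L_f$, $R$, $b$, the target accuracy, and a shared random seed. Its memory and computing power are unlimited. A \emph{round} has three steps.
\begin{enumerate}
\item Each processor $i$ chooses a number $x_i$ as a function of its state, and receives $\partial_if(x)$.
\item Each processor sends its entire state to all processors with which it shares a group.
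\item A coordinator, who sees all states and the value $f(x)$, broadcasts $B$ bits.
\end{enumerate}
Any step may be skipped. After $N$ rounds, processor $i$ outputs $\hat x_i$.

One round suffices to multiply by $K$, apply any map to each group, and multiply by $K^T$. Hence an iteration of the primal-dual methods above takes $O(1)$ rounds with $B=0$. This includes the accelerated algorithms of Ko et al.\ (2019) when their auxiliary matrices are multiples of $K$. Step 3 allows norms and inner products in finite precision, and with them line searches, restarts, and conjugate gradient or limited-memory quasi-Newton steps. The model excludes global operations such as an exact evaluation of the proximity operator of $\Hc$, or the factorization of a matrix that couples all groups.

\section{Optimal acceleration}\label{sec:upper}

The curvature of $\|x_{[g]}\|_2$ is at most $1/\|x_{[g]}\|_2$. We add to the usual quadratic proximal term an entropic one whose curvature has this same size. The proximal subproblem of iteration $k$ then has a condition number of order $k$ in a diagonal metric, and can be solved in about $\sqrt k$ rounds. So $n$ outer iterations cost $N\approx n^{3/2}$ rounds and give error $n^{-2}\approx N^{-4/3}$. The difficulty is that the metric depends on the unknown solution of the subproblem. A comparison principle for the group norms lets us find it.

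\subsection{Algorithm}

Let $0<\eps\le\min(a,b)$ be the target accuracy. Since $b$ is only an upper bound, it can always be raised to $\eps$. Put
\[
\Gamma=10\,(a+b+\Lambda R)/\eps\ \ge\ 20 .
\]
Replacing $\F(x)$ by $\F(Rx)/\eps$, we describe the algorithm in units where $R=\eps=1$, so that $L_f=a$. Set
\[
\mu=\frac1\Gamma,\qquad \beta=\frac{a}{2b\log(2\Gamma)},\qquad n=\lceil\sqrt{8a}\,\rceil,\qquad
\rho_g(x,\nu)=\sqrt{\|x_{[g]}\|_2^2+\nu^2},
\]
and define the convex functions
\[
\Hc_\mu(x)=\sum_g\lambda_g\rho_g(x,\mu),\qquad
\phi(x)=\sum_g\lambda_g\,\rho_g(x,\mu)\log\frac{\rho_g(x,\mu)}{\mu}.
\]

\paragraph{Outer iteration.}
Start from $x^0=z^0=0$. For $k=1,\dots,n$, let $\alpha=2a/k$ and $\kappa=\beta/k$, and compute
\begin{subequations}\label{eq:outer}
\begin{align}
x_{md}^k&=\tfrac{k-1}{k+1}x^{k-1}+\tfrac{2}{k+1}z^{k-1},\\
v&=z^{k-1}-\alpha^{-1}\big(\nabla f(x_{md}^k)-\kappa\nabla\phi(z^{k-1})\big),\\
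z^k&\approx\argmin_z P_\mu(z),\label{eq:sub}\\
x^k&=\tfrac{k-1}{k+1}x^{k-1}+\tfrac{2}{k+1}z^k .
\end{align}
\end{subequations}
Here, for $\nu\ge\mu$,
\[
P_\nu(z)=\frac\alpha2\|z-v\|_2^2+\sum_g\lambda_g\,\omega\big(\rho_g(z,\nu)\big),\qquad
\omega(\rho)=\rho+\kappa\rho\log\frac\rho\mu .
\]

\paragraph{Inner iteration.}
Step \eqref{eq:sub} is carried out as follows. Let
\[
w(\rho)=\frac{\omega'(\rho)}{\rho},\quad S=\lceil2\log_2\Gamma\rceil,\quad
Q=8\Big(\frac k\beta+3\log\Gamma\Big),\quad T=\lceil13\sqrt Q\log\Gamma\rceil .
\]
Initialize $\eta_g=2^S\mu$ for all $g$. Run one stage for each of $\nu=2^{S-1}\mu,\dots,2\mu,\mu$, in this order. A stage sets
\[
\eta_g^-=\max(\eta_g/4,\mu),\qquad \eta_g^+=2\eta_g,\qquad
W=\diag\Big(\alpha+\sum_{g\ni i}\lambda_gw(\eta_g^-)\Big)_{i=1}^p .
\]
Let $\Pi_g$ be the projection onto the interval $[\eta_g^-,\eta_g^+]$. Starting from $\xi^0=\bar\xi^0=0$, the stage repeats $T$ times
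\begin{equation}\label{eq:inner}
\begin{aligned}
y_{[g]}&=\lambda_g\,w\big(\Pi_g\,\rho_g(\bar\xi^t,\nu)\big)\,\bar\xi^t_{[g]}\quad\text{for all }g,\\
\xi^{t+1}&=\bar\xi^t-W^{-1}\big(\alpha(\bar\xi^t-v)+K^Ty\big),\\
\bar\xi^{t+1}&=\xi^{t+1}+\tfrac{\sqrt Q-1}{\sqrt Q+1}(\xi^{t+1}-\xi^t),
\end{aligned}
\end{equation}
where $y$ has one block $y_{[g]}$ per group. It then resets $\eta_g=\rho_g(\xi,\nu)$, where $\xi$ is its last iterate. The last iterate of the last stage is $z^k$.

Each pass through \eqref{eq:inner} uses one product with $K$, one with $K^T$, and a scalar function of each group norm. Its cost and communication pattern are those of a primal-dual step, but it does not touch the data.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:upper}
For any groups and weights, any $f\in\mathcal P(L_f,R,b)$ and any $0<\eps\le\min(a,b)$, the algorithm \eqref{eq:outer}--\eqref{eq:inner} returns a point with $\F(x^n)-\F^\star\le\eps$. It is deterministic and uses no broadcast. It needs $\lceil\sqrt{8a/\eps}\,\rceil$ gradient evaluations and
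\begin{equation}\label{eq:count}
O\Big(\Big[\Big(\frac a\eps\Big)^{1/2}+\Big(\frac a\eps\Big)^{1/4}\Big(\frac b\eps\Big)^{1/2}\Big]\log^{5/2}\Gamma\Big)
\end{equation}
rounds, with an absolute implied constant. Apart from the gradient, a round takes $O(p+\sum_g|[g]|)$ operations.
\end{theorem}

The group sizes and the amount of overlap do not appear in \eqref{eq:count}. The proof uses three lemmas, stated in the normalized units. The first is the comparison principle. It is the step that fails for a general matrix $K$.

\begin{lemma}\label{lem:compare}
Let $z_\nu$ minimize $P_\nu$, and let $\rho_g^\nu=\rho_g(z_\nu,\nu)$. Then $\|z_\nu\|_2\le\|v\|_2$, and for all $\nu,\nu'\ge\mu$ and all $g$,
\[
\rho_g^\nu\le\max(1,\nu/\nu')\,\rho_g^{\nu'} .
\]
\end{lemma}

Thus halving $\nu$ changes \emph{every} smoothed group norm by at most a factor of two, and each stage supplies a valid metric for the next.

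\begin{lemma}\label{lem:inner}
If $\|v\|_2\le\Gamma$, the inner iteration returns $z^k$ with $\|z^k-z_\mu\|_2\le\Gamma^{-4}$.
\end{lemma}

\begin{lemma}\label{lem:outer}
Let $\F_\mu=f+\Hc_\mu$, $\Psi=a\|\cdot\|_2^2+\beta\phi$, $A_k=k(k+1)/2$, and
\[
\mathcal E_k=A_k\big(\F_\mu(x^k)-\F_\mu(x^\star)\big)+D_\Psi(x^\star,z^k).
\]
Whatever point $z^k$ is used in \eqref{eq:sub}, we have $\mathcal E_k\le\mathcal E_{k-1}+k\langle\nabla P_\mu(z^k),z^k-x^\star\rangle$.
\end{lemma}

\begin{remark}
The scheme \eqref{eq:outer} and Lemma~\ref{lem:outer} follow Auslender and Teboulle (2006) and Tseng (2008), and the two-loop design follows Lan (2016). The function $\phi$ is a groupwise relative of the hyperbolic entropy of Ghai, Hazan and Singer (2020). Lemma~\ref{lem:compare} uses a standard argument for monotone subhomogeneous maps; see Yates (1995). Multiplicative neighborhoods with a stable Hessian were used for matrix scaling by Cohen et al.\ (2017) and Allen-Zhu et al.\ (2017).
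\end{remark}

\section{Lower bound}\label{sec:lower}

\subsection{Optimality of the rate}

If $b/\eps=O(\sqrt{a/\eps})$, the bracket in \eqref{eq:count} is of order $\sqrt{a/\eps}$. This is the complexity of smooth minimization with no penalty (Nemirovsky and Yudin, 1983). The next theorem shows that the second term is also necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $B\ge0$ and $0<\eps\le a$, and suppose that $b/\eps\ge C\sqrt{a/\eps}$ and $a/\eps\ge C\log^2(b/\eps)$. Then there are groups and weights for which every split algorithm that achieves $\mathbb E\,\F(\hat x)-\F^\star\le\eps$ on all of $\mathcal P(L_f,R,b)$ uses
\[
N\ \ge\ \frac{(a/\eps)^{1/4}\,(b/\eps)^{1/2}}{C\log(b/\eps)}
\]
rounds. Each group has two variables, each variable lies in two groups, and all weights are equal. Both $p$ and $\Lambda R/\eps$ are bounded by a fixed polynomial in $b/\eps$ and $B$.
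\end{theorem}

The last sentence ensures that $\log\Gamma$ is small on the hard instances. Solving the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} for $\eps$ gives the rate.

\begin{corollary}\label{cor:rate}
Fix $L_f,R,b>0$, $B\ge0$ and a sufficiently large constant $C_0$. Let $\eps_N$ be the minimax expected error of $N$-round split algorithms over $\mathcal P(L_f,R,b)$, in the worst case over groups and weights with $\Lambda\le N^{C_0}$. There are $C_1,C_2>0$, depending only on $C_0$, such that for all large $N$,
\[
C_1\frac{(ab^2)^{1/3}}{N^{4/3}\log^{4/3}N}\ \le\ \eps_N\ \le\ C_2\frac{(ab^2)^{1/3}\log^{10/3}N}{N^{4/3}} .
\]
\end{corollary}

\subsection{Hard instances}

The variables form long cycles, and the loss has two parts that act on opposite arcs of these cycles. The left part offers a tree of choices that all look alike. The right part makes the wrong choices costly, but reveals this only for choices it is asked about. Progress down the tree requires repeated exchanges between the arcs, and each exchange takes $r$ rounds.

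Fix integers $n,r\ge1$ and set
\[
\theta=\frac1{48n},\quad m=\frac{64n}{\theta^2},\quad \ell=\lceil\log_2(mnr)\rceil,\quad
J=\Big\lfloor\frac n\ell\Big\rfloor-1,\quad M=\big\lceil2m\log(48n^2r\,2^{\ell+rB})\big\rceil .
\]
Assume $J\ge1$.

\paragraph{Groups.}
Arrange the variables in $d=(J+1)(2^{\ell+1}-2)Mm$ disjoint cycles of length $4r$. The groups are the edges, each with weight $\lambda=18r/M$. In each cycle, positions $1,\dots,r$ form the \emph{left arc} and positions $2r+1,\dots,3r$ the \emph{right arc}. Let $s_\gamma(x)$ and $t_\gamma(x)$ be the means of $x$ over the left and right arcs of cycle $\gamma$. Write
\[
\Hc(x)-\sqrt2\,\lambda\sum_ix_i=\sum_\gamma E_\gamma(x),\qquad
E_\gamma(x)=\lambda\sum_{\{i,i'\}\text{ in }\gamma}\Big(\sqrt{x_i^2+x_{i'}^2}-\frac{x_i+x_{i'}}{\sqrt2}\Big)\ge0 .
\]
The term $E_\gamma$ vanishes when $x$ is a nonnegative constant on $\gamma$. It ties the two arcs together up to a factor of two.

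\begin{lemma}\label{lem:cycle}
For all $x\in\R^p$ and all $\gamma$, we have $s_\gamma(x)-2t_\gamma(x)\le ME_\gamma(x)$.
\end{lemma}

\paragraph{A random tree.}
Give $\R^d$ the inner product $\langle s,s'\rangle_*=M^{-1}\sum_\gamma s_\gamma s'_\gamma$, with norm $\|\cdot\|_*$. Take $J+1$ complete binary trees of depth $\ell$. Assign to every non-root node $u$ of every tree its own $M\times m$ array of cycles. Choose one cycle uniformly from each row of this array. The \emph{label} $e_u\in\{0,1\}^d$ is the indicator of the chosen cycles. The labels have disjoint supports and are orthonormal.

Next choose a leaf $u_j$ of tree $j$ uniformly, for each $j$. All these choices are independent. For $j\le J$, identify the root of tree $j+1$ with $u_j$; the label of $u_j$ still belongs to tree $j$. The result is one binary tree of depth at most $n$. Its \emph{spine} is the path from the root to $u_{J+1}$. A sibling of a spine node is a \emph{decoy}.

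\paragraph{The loss.}
Let $u$ be a node of depth $|u|$ with children $u0$ and $u1$. Let $\mathrm{sib}(u)$ be the set of siblings of the non-root nodes on the path from the root to $u$, including $u$. Define
\[
V_u(s)=6\theta|u|+\Big\langle e_{u0}+e_{u1}+\sum_{u'\in\mathrm{sib}(u)}e_{u'},\ s\Big\rangle_* ,\qquad
\chi(s)=4\sqrt n\,(\|s\|_*-\sqrt n)-1 .
\]
For $j=1,\dots,J+1$, define the convex functions
\begin{align*}
G_j(s)&=\max\Big\{\chi(s),\ -1,\ \max_{u\text{ with children in trees }1,\dots,j}\big(-V_u(s)\big)\Big\},\\
G'_j(t)&=\max\Big\{\chi(t),\ 2\sum_{\text{decoys }u\text{ in trees }1,\dots,j-1}\big(\langle e_u,t\rangle_*-\theta\big)_+\Big\}.
\end{align*}
Let $\widehat G(s)=\min_{\bar s}\{G(\bar s)+\|\bar s-s\|_*^2/(2\theta)\}$ denote the Moreau envelope of $G$, and put
\[
f_j(x)=\widehat G_j(s(x))+\widehat G'_j(t(x))-\sqrt2\,\lambda\sum_ix_i .
\]
The loss is $f=f_{J+1}$.

\begin{lemma}\label{lem:instance}
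The loss $f$ is convex with $48n/(rM)$-Lipschitz gradient. We have $\F^\star=-1$, attained at a point with $\|x^\star\|_2^2\le4rnM$ and $\Hc(x^\star)\le102\,nr^2$.
\end{lemma}

\begin{lemma}\label{lem:hard}
For every split algorithm with at most $rJ$ rounds, $\F(\hat x)\ge-1/2$ with probability at least $1/2$.
\end{lemma}

So constant accuracy takes about $nr$ rounds when $a\approx n^2$ and $b\approx nr^2$. Since $nr\approx a^{1/4}b^{1/2}$, this is the bound of Theorem~\ref{thm:lower}.

\begin{remark}
Several ingredients are known. Maxima of affine functions with increasing offsets go back to Nemirovsky and Yudin (1983), and their smoothing to Guzm\'an and Nemirovski (2015). A norm term like $\chi$ is the usual way to disarm distant queries; see Diakonikolas and Guzm\'an (2020). Splitting an objective between distant parties follows Arjevani and Shamir (2015) and Scaman et al.\ (2017). The failure of acceleration under relative smoothness (Dragomir et al., 2022; Aguirre and Ostrovskii, 2026) suggested that the entropic term in Section~\ref{sec:upper} has a real cost. What is specific here is that the penalty is public and overlap supplies only the weak coupling of Lemma~\ref{lem:cycle}. The decoys make this coupling sufficient.
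\end{remark}

\section{Other penalties}\label{sec:other}

The exponent $4/3$ does not depend on the Euclidean norm.

\begin{theorem}\label{thm:q}
Let $1<q<\infty$ and $\Hc(x)=\sum_g\lambda_g\|x_{[g]}\|_q$. The gradient and round counts of Theorem~\ref{thm:upper} are attained by a deterministic split algorithm, with $\log\Gamma$ replaced by $\log(p\Gamma)$. Theorem~\ref{thm:lower} also holds. In both statements the constants depend on $q$.
\end{theorem}

In the graph-guided fused lasso, $K$ is the incidence matrix of a graph and $h=\lambda\|\cdot\|_1$. The edges play the role of groups, both in the definition of $c$ and in Section~\ref{sec:model}. A simple distance argument, in the spirit of Scaman et al.\ (2017), rules out an analogue of Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:fused}
For all $L_f,R,c>0$, $N\ge1$ and $B\ge0$, there is a graph-guided fused lasso penalty with parameter $c$ on which every $N$-round split algorithm has expected error at least $\min(a,c/N)/200$ for some loss. This loss is a convex quadratic with $L_f$-Lipschitz gradient, and there is a solution with $\|x^\star\|_2=R$ and $h(Kx^\star)=0$.
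\end{proposition}

\section{Conclusion}\label{sec:concl}

Split algorithms for the overlapping group lasso can be accelerated beyond the rate that is optimal for general composite problems. The limit is $N^{-4/3}$, up to logarithms, and it is attained with the same elementary operations that primal-dual methods use.

Three questions remain. The hard losses are not quadratic, so least squares might allow a faster rate. The lower bound is stated in terms of $b$, and its instances have many inactive groups; in terms of the larger constant $c$, Theorem~\ref{thm:upper} still gives $N^{-4/3}$, but we do not claim that this is optimal. Finally, our constants were chosen to keep the proofs short, and we have not tested the algorithm numerically.

\subsubsection*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aguirre, J. M. and Ostrovskii, D. M. (2026). Entropy-smooth convex optimization cannot be accelerated. Preprint.
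\item Allen-Zhu, Z., Li, Y., Oliveira, R. and Wigderson, A. (2017). Much faster algorithms for matrix scaling. \emph{FOCS}.
\item Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}.
\item Auslender, A. and Teboulle, M. (2006). Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.} 16.
\item Bai, Y., Poon, C. and Liang, J. (2026). Adaptive dimension reduction for overlapping group sparsity. arXiv:2601.20697.
\item Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2.
\item Chen, X., Lin, Q., Kim, S., Carbonell, J. and Xing, E. (2012). Smoothing proximal gradient method for general structured sparse regression. \emph{Ann. Appl. Stat.} 6.
\item Chen, Y., Lan, G. and Ouyang, Y. (2014). Optimal primal-dual methods for a class of saddle point problems. \emph{SIAM J. Optim.} 24.
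\item Cohen, M., Madry, A., Tsipras, D. and Vladu, A. (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}.
\item Condat, L. (2013). A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. \emph{J. Optim. Theory Appl.} 158.
\item Condat, L., Sadiev, A. and Richt\'arik, P. (2026). A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.
\item Diakonikolas, J. and Guzm\'an, C. (2020). Lower bounds for parallel and randomized convex optimization. \emph{J. Mach. Learn. Res.} 21.
\item Dragomir, R.-A., Taylor, A., d'Aspremont, A. and Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.} 194.
\item Ghai, U., Hazan, E. and Singer, Y. (2020). Exponentiated gradient meets gradient descent. \emph{ALT}.
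\item Guzm\'an, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31.
\item Jenatton, R., Mairal, J., Obozinski, G. and Bach, F. (2011). Proximal methods for hierarchical sparse coding. \emph{J. Mach. Learn. Res.} 12.
\item Ko, S., Yu, D. and Won, J.-H. (2019). Easily parallelizable and distributable class of algorithms for structured sparsity, with optimal acceleration. \emph{J. Comput. Graph. Statist.} 28. arXiv:1702.06234.
\item Lan, G. (2016). Gradient sliding for composite optimization. \emph{Math. Program.} 159.
\item Lan, G. and Ouyang, Y. (2022). Accelerated gradient sliding for structured convex optimization. \emph{Comput. Optim. Appl.} 82.
\item Liu, J. and Ye, J. (2010). Fast overlapping group lasso. arXiv:1009.0306.
\item Loris, I. and Verhoeven, C. (2011). On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. \emph{Inverse Problems} 27.
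\item Mairal, J., Jenatton, R., Obozinski, G. and Bach, F. (2011). Convex and network flow optimization for structured sparsity. \emph{J. Mach. Learn. Res.} 12.
\item Nemirovsky, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.
\item Ouyang, Y. and Xu, Y. (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185.
\item Poon, C. and Peyr\'e, G. (2023). Smooth over-parameterized solvers for non-smooth structured optimization. \emph{Math. Program.} 201.
\item Qi, M. and Li, T. (2024). The non-overlapping statistical approximation to overlapping group lasso. \emph{J. Mach. Learn. Res.} 25.
\item Scaman, K., Bach, F., Bubeck, S., Lee, Y. T. and Massouli\'e, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}.
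\item Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.
\item V\~u, B. C. (2013). A splitting algorithm for dual monotone inclusions involving cocoercive operators. \emph{Adv. Comput. Math.} 38.
\item Yates, R. (1995). A framework for uplink power control in cellular radio systems. \emph{IEEE J. Sel. Areas Commun.} 13.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Optimal acceleration}

In this subsection $R=\eps=1$. Thus $a,b\ge1$ and $a,b,\Lambda\le\Gamma/10$. We also have $\Lambda\mu\le1/10$, $n\le4a$ and $\beta\le a$. For $\rho\ge\mu$,
\[
\omega'(\rho)=1+\kappa+\kappa\log(\rho/\mu),\qquad \omega''(\rho)=\kappa/\rho\le w(\rho).
\]
Hence $w(\rho)$ decreases and $\rho w(\rho)$ increases. The Hessian of $\omega(\rho_g(z,\nu))$ with respect to $z_{[g]}$ is $wI+(\omega''-w)z_{[g]}z_{[g]}^T/\rho_g^2$, which lies between $0$ and $w(\mu)I$. Therefore $\alpha+\Lambda w(\mu)$ bounds both the Lipschitz constant of $\nabla P_\nu$ and the entries of $W$. For $k\le n$,
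\begin{equation}\label{eq:lip}
k\big(\alpha+\Lambda w(\mu)\big)=2a+\Lambda(k+\beta)\Gamma\le\Gamma/5+\Gamma^3/20\le\Gamma^3/10 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
For $\eta\in[\mu,\infty)^{\mathcal G}$ put
\[
X_i(\eta)=\frac{\alpha|v_i|}{\alpha+\sum_{g\ni i}\lambda_gw(\eta_g)} .
\]
The equation $\nabla P_\nu(z_\nu)=0$ gives $|z_{\nu,i}|=X_i(\rho^\nu)\le|v_i|$, which proves the first claim. Since $w$ decreases, $X_i$ is nondecreasing in each $\eta_g$. Since $w(\tau\rho)\ge w(\rho)/\tau$ for $\tau\ge1$, we have $X_i(\tau\eta)\le\tau X_i(\eta)$ for $\tau\ge1$.

Let $\tau=\max_g\rho_g^\nu/\rho_g^{\nu'}$, and suppose that $\tau>\max(1,\nu/\nu')$. Then $|z_{\nu,i}|\le X_i(\tau\rho^{\nu'})\le\tau|z_{\nu',i}|$ for all $i$. Together with $\nu<\tau\nu'$, this gives $\rho_g^\nu<\tau\rho_g^{\nu'}$ for every $g$. That contradicts the definition of $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inner}]
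We show by induction that at the start of the stage with parameter $\nu$,
\begin{equation}\label{eq:inv}
\eta_g/2\le\rho_g^{2\nu}\le2\eta_g\qquad\text{for all }g .
\end{equation}
In the first stage, $\eta_g=2\nu=2^S\mu\in[\Gamma,2\Gamma]$ and $\|z_{2\nu}\|_2\le\Gamma$. So $\eta_g\le\rho_g^{2\nu}\le\sqrt2\,\eta_g$.

Assume \eqref{eq:inv}. By Lemma~\ref{lem:compare}, $\rho_g^{2\nu}/2\le\rho_g^\nu\le\rho_g^{2\nu}$. Since also $\rho_g^\nu\ge\mu$, we obtain $\rho_g^\nu\in[\eta_g^-,\eta_g^+]$. Define
\[
\tilde\omega_g(\rho)=\int_0^\rho\tau\,w(\Pi_g\tau)\,d\tau,\qquad
\tilde P(z)=\frac\alpha2\|z-v\|_2^2+\sum_g\lambda_g\tilde\omega_g\big(\rho_g(z,\nu)\big).
\]
The projections are inactive at $z_\nu$, so $\nabla\tilde P(z_\nu)=\nabla P_\nu(z_\nu)=0$.

Both $\tilde\omega_g'(\rho)/\rho$ and the piecewise continuous function $\tilde\omega_g''(\rho)$ lie between $\underline w_g=\kappa/\eta_g^+$ and $\overline w_g=w(\eta_g^-)$. Hence $\tilde\omega_g(\rho)-\underline w_g\rho^2/2$ and $\overline w_g\rho^2/2-\tilde\omega_g(\rho)$ are convex and nondecreasing on $[0,\infty)$. They remain convex when composed with the convex function $\rho_g(\cdot,\nu)$. Thus $\tilde\omega_g(\rho_g(z,\nu))$ is $\underline w_g$-strongly convex and $\overline w_g$-smooth in $z_{[g]}$. Since $\eta_g^+\le8\eta_g^-$ and $\eta_g^-\le\rho_g^\nu\le3\Gamma$,
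\[
\frac{\overline w_g}{\underline w_g}\le\frac{8\,\omega'(\eta_g^-)}{\kappa}\le8\Big(\frac k\beta+1+\log(3\Gamma^2)\Big)\le Q .
\]
So $\tilde P$ is $1$-smooth and $1/Q$-strongly convex in the norm $\|z\|_W=(z^TWz)^{1/2}$, and its minimizer is $z_\nu$.

Iteration \eqref{eq:inner} is Nesterov's constant step scheme for $\tilde P$ in this norm. By Nesterov (2004, Section 2.2.1), its last iterate $\xi$ satisfies
\[
\tilde P(\xi)-\tilde P(z_\nu)\le\big(1-Q^{-1/2}\big)^T\Big(\tilde P(0)-\tilde P(z_\nu)+\frac{\|z_\nu\|_W^2}{2Q}\Big)\le\Gamma^{-13}\|z_\nu\|_W^2 .
\]
The left side is at least $\alpha\|\xi-z_\nu\|_2^2/2$. By \eqref{eq:lip} and $k\alpha\ge2$, the entries of $W/\alpha$ are at most $\Gamma^3/20$. Hence $\|\xi-z_\nu\|_2^2\le\Gamma^{-13}\,\Gamma^3\,\Gamma^2=\Gamma^{-8}$.

The new $\eta_g$ therefore differs from $\rho_g^\nu$ by at most $\Gamma^{-4}\le\rho_g^\nu/2$. This gives \eqref{eq:inv} for the next stage. In the last stage $\nu=\mu$, and the lemma follows.
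\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:outer}]
Write $\delta=\nabla f(x_{md}^k)$. We have $A_kx^k=A_{k-1}x^{k-1}+kz^k$ and $A_k(x^k-x^k_{md})=k(z^k-z^{k-1})$. Smoothness and convexity of $f$ give
\begin{align*}
A_kf(x^k)&\le A_k\big(f(x_{md}^k)+\langle\delta,x^k-x_{md}^k\rangle\big)+\frac{ak^2}{2A_k}\|z^k-z^{k-1}\|_2^2\\
&\le A_{k-1}f(x^{k-1})+kf(x^\star)+k\langle\delta,z^k-x^\star\rangle+D_\Psi(z^k,z^{k-1}).
\end{align*}
Convexity of $\Hc_\mu$ gives
\[
A_k\Hc_\mu(x^k)\le A_{k-1}\Hc_\mu(x^{k-1})+k\Hc_\mu(x^\star)+k\langle\nabla\Hc_\mu(z^k),z^k-x^\star\rangle .
\]
By the definition of $v$,
\[
k\big(\delta+\nabla\Hc_\mu(z^k)\big)=k\nabla P_\mu(z^k)+\nabla\Psi(z^{k-1})-\nabla\Psi(z^k).
\]
Add the two inequalities, substitute this identity, and use
\[
\langle\nabla\Psi(z^{k-1})-\nabla\Psi(z^k),z^k-x^\star\rangle=D_\Psi(x^\star,z^{k-1})-D_\Psi(x^\star,z^k)-D_\Psi(z^k,z^{k-1}).\qedhere
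\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $\F\le\F_\mu\le\F+1/10$ and $4a\le A_n\le10a$. Also $\phi(0)=0$, $\nabla\phi(0)=0$, and $\phi(x^\star)\le\Hc_\mu(x^\star)\log(2\Gamma)\le2b\log(2\Gamma)$. Hence $\mathcal E_0=\Psi(x^\star)\le2a$. We prove by induction that $\mathcal E_k\le2a+ka/n$.

Suppose this holds for $k-1$. First apply Lemma~\ref{lem:outer} with the exact minimizer $z_\mu$ in place of $z^k$. Since $\F_\mu(x)-\F_\mu(x^\star)\ge-1/10$ for all $x$,
\[
a\|z_\mu-x^\star\|_2^2\le D_\Psi(x^\star,z_\mu)\le3a+A_n/10\le4a .
\]
Thus $\|z_\mu-x^\star\|_2\le2$, $\|z_\mu\|_2\le3$ and $\rho_g^\mu\le4$. Moreover $k\omega'(4)=k+\beta(1+\log4\Gamma)\le5a$. The equation $\nabla P_\mu(z_\mu)=0$ now gives
\[
\|v\|_2\le\|z_\mu\|_2+\Lambda\omega'(4)/\alpha\le3+5\Lambda/2\le\Gamma .
\]
So Lemma~\ref{lem:inner} applies. With \eqref{eq:lip}, it shows that the computed point satisfies $k\|\nabla P_\mu(z^k)\|_2\le1/(10\Gamma)$ and $\|z^k-x^\star\|_2\le3$. A second use of Lemma~\ref{lem:outer} yields $\mathcal E_k\le\mathcal E_{k-1}+1/\Gamma\le\mathcal E_{k-1}+a/n$. This completes the induction, and
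\[
\F(x^n)-\F^\star\le\frac{3a}{A_n}+\frac1{10}\le1 .
\]

Outer iteration $k$ takes $O(ST)$ rounds, with $Q=O((1+kb/a)\log\Gamma)$. The total is $O\big((n+n^{3/2}\sqrt{b/a})\log^{5/2}\Gamma\big)$. Since $n=O(\sqrt a)$, this is \eqref{eq:count} in the original units.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Lemma \ref{lem:cycle}]
Let $\psi(\xi,\zeta)=\sqrt{\xi^2+\zeta^2}-(\xi+\zeta)/\sqrt2\ge0$. We claim that
\begin{equation}\label{eq:edge}
\psi(\xi,\zeta)\ge\tfrac14\big(\sqrt{\xi_+}-\sqrt{\zeta_+}\big)^2,\qquad \psi(\xi,\zeta)\ge\xi_- .
\end{equation}
If $\xi,\zeta\ge0$ are not both zero, then
\[
\psi=\frac{(\xi-\zeta)^2/2}{\sqrt{\xi^2+\zeta^2}+(\xi+\zeta)/\sqrt2}\ge\frac{(\xi-\zeta)^2}{4(\xi+\zeta)}\ge\frac{(\sqrt\xi-\sqrt\zeta)^2}4 .
\]
If $\xi\ge0>\zeta$, then $\psi\ge(1-1/\sqrt2)\xi\ge\xi/4$. The remaining cases are symmetric or trivial. The second inequality follows from $\sqrt{\xi^2+\zeta^2}\ge(|\xi|+\zeta)/\sqrt2$.

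Let $i$ lie in the left arc of $\gamma$, and let $i'=i+2r$. Applying \eqref{eq:edge} and the Cauchy--Schwarz inequality along the $2r$ edges from $i$ to $i'$ gives $(\sqrt{(x_i)_+}-\sqrt{(x_{i'})_+})^2\le8rE_\gamma/\lambda$. Also $(x_{i'})_-\le E_\gamma/\lambda$. Therefore
\[
x_i\le2(x_{i'})_++16rE_\gamma/\lambda\le2x_{i'}+18rE_\gamma/\lambda=2x_{i'}+ME_\gamma .
\]
Averaging over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:instance}]
The envelopes are convex and $1/\theta$-smooth in $\|\cdot\|_*$. The maps $s(\cdot)$ and $t(\cdot)$ use disjoint sets of variables, and each has norm $(rM)^{-1/2}$ from $\|\cdot\|_2$ to $\|\cdot\|_*$. This gives the smoothness constant. Since $G_{J+1}\ge-1$ and $G'_{J+1}\ge0$,
\begin{equation}\label{eq:F}
\F(x)=\widehat G_{J+1}(s(x))+\widehat G'_{J+1}(t(x))+\sum_\gamma E_\gamma(x)\ge-1 .
\end{equation}

Let $s^\star$ be the sum of the labels on the spine, and let $x^\star$ equal $s^\star_\gamma$ on all of cycle $\gamma$. Then $s(x^\star)=t(x^\star)=s^\star$, every $E_\gamma$ vanishes, and $\chi(s^\star)\le-1$. The decoy labels are orthogonal to $s^\star$, so $G'_{J+1}(s^\star)=0$.

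Let $u$ be a node with children. If $u$ is on the spine, so is one of its children. Otherwise $\mathrm{sib}(u)$ contains a spine node. In both cases $V_u(s^\star)\ge1$, so $G_{J+1}(s^\star)=-1$. Thus equality holds in \eqref{eq:F} at $x^\star$.

Finally, $x^\star$ is the indicator of at most $nM$ cycles. Hence $\|x^\star\|_2^2\le4rnM$ and $\Hc(x^\star)\le4rnM\sqrt2\,\lambda\le102\,nr^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Condition on the seed, so that the algorithm is deterministic. Add idle rounds so that $N=rJ\le nr$, and divide the rounds into $J$ phases of length $r$. Define the \emph{truncated run} by answering all queries of phase $j$ with $f_j$ in place of $f$. Up to the end of phase $j$, this run depends only on the labels of trees $1,\dots,j$ and on $u_1,\dots,u_{j-1}$.

For a query $x$, call $s(x)$ the left query and $t(x)$ the right query. Call a vector of $\R^d$ \emph{short} if its norm $\|\cdot\|_*$ is at most $4\sqrt n$.

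\medskip\noindent\emph{Step 1: a fixed short vector barely sees a random label.}
Let $s$ be short and fixed. Then $M\langle e_u,s\rangle_*$ is a sum of $M$ independent terms, one for each row of the array of $u$. By the Cauchy--Schwarz inequality, $|\mathbb E\langle e_u,s\rangle_*|\le\|s\|_*/\sqrt m\le\theta/2$. Each term is bounded by the largest $|s_\gamma|$ in its row, and the squares of these bounds sum to at most $16nM$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\big(|\langle e_u,s\rangle_*|>\theta\big)\le2\exp\Big(-\frac{M\theta^2}{128n}\Big)=2e^{-M/(2m)} .
\end{equation}

\medskip\noindent\emph{Step 2: the right queries come from a short list.}
Condition on the labels of trees $1,\dots,j-1$ and on $u_1,\dots,u_{j-1}$. This fixes $G'_j$ and all states at the start of phase $j$ of the truncated run. We claim that after $k\le r$ rounds of this phase, the state of every processor at distance more than $k$ from the left arcs is a function of the broadcasts made in the phase.

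The claim holds for $k=0$. Assume it for $k-1$. The right arcs are at distance at least $r+1$ from the left arcs, so the right query of round $k$ is a function of the broadcasts. So are the partial derivatives on the right arcs, which depend only on this query. Off the arcs, the partial derivatives are constant. A processor at distance more than $k$ receives messages only from processors at distance more than $k-1$. This proves the claim.

Hence each right query of phase $j$ belongs to a list of at most $2^{rB}$ vectors, and this list is independent of the labels of trees $j,\dots,J+1$.

\medskip\noindent\emph{Step 3: a good event.}
Consider the following properties of the truncated run, for all $j\le J$.
\begin{enumerate}
\item[(a)] Every short left query $s$ of phase $j$ has $|\langle e,s\rangle_*|\le\theta$ for all labels $e$ of trees $j+1,\dots,J+1$. The same holds, with $j=J$, for $s=s(\hat x)$ if it is short.
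\item[(b)] Every short right query $t$ of phase $j$ has $|\langle e,t\rangle_*|\le\theta$ for all labels $e$ of trees $j,\dots,J+1$.
\item[(c)] Every short left query $s$ of phase $j$ has $|\langle e_{u_j},s\rangle_*|\le\theta$.
\end{enumerate}
There are at most $n2^{\ell+1}$ labels. By \eqref{eq:hoeff} and Step 2, the probability that (a) or (b) fails is at most
\[
3N2^{rB}\cdot n2^{\ell+1}\cdot2e^{-M/(2m)}\le1/4 .
\]
By Bessel's inequality, a short vector $s$ has $|\langle e,s\rangle_*|>\theta$ for at most $16n/\theta^2=m/4$ labels. The leaf $u_j$ is independent of the labels and of the queries of phase $j$. So (c) fails with probability at most $Nm/(4\cdot2^\ell)\le1/4$. From now on assume (a)--(c), which hold together with probability at least $1/2$.

\medskip\noindent\emph{Step 4: the truncated run is the true run.}
It suffices to show that $f$ and $f_j$ have the same value and gradient at every query of phase $j$. We use the following fact. Suppose $G\le\tilde G$, the point $\bar s$ attains the minimum defining $\widehat G(s)$, and $\tilde G(\bar s)=G(\bar s)$. Then $\bar s$ also attains the minimum for $\tilde G$, so the two envelopes have the same value and gradient at $s$. Note that $G_j\le G_{J+1}$ and $G'_j\le G'_{J+1}$.

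All the functions $G_j$ and $G'_j$ are $4\sqrt n$-Lipschitz, so $\|\bar s-s\|_*\le4\sqrt n\,\theta\le\sqrt n$. Every term in their definitions other than $\chi$ is at most $2\sqrt n\,\|\cdot\|_*$. So all of them equal $\chi$ outside the ball of radius $3\sqrt n$. This settles the left and right queries that are not short.

Let $s$ be a short left query of phase $j$, with minimizer $\bar s$ for $G_j$. The optimality condition reads $(1+\tau)\bar s=s+\theta\sigma$. Here $\tau\ge0$ comes from $\chi$, which is inactive at the origin, and $\sigma$ is a convex combination of $0$ and gradients of the $V_u$. Hence $|\langle e,\bar s\rangle_*|\le|\langle e,s\rangle_*|+\theta$ for every label $e$.

A node $u$ that occurs in $G_{J+1}$ but not in $G_j$ is $u_j$ or a descendant of $u_j$. If $u^-$ is its parent, then (a) and (c) give
\[
V_u(\bar s)-V_{u^-}(\bar s)=6\theta+\langle e_{u0}+e_{u1}-e_u,\bar s\rangle_*\ge0 .
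\]
Iterating this inequality leads to the parent of $u_j$, which occurs in $G_j$. Thus $G_{J+1}(\bar s)=G_j(\bar s)$.

Let $t$ be a short right query of phase $j$, with minimizer $\bar t$ for $G'_j$. For some $\tau\ge0$, the vector $(1+\tau)\bar t-t$ lies in the span of the labels of trees $1,\dots,j-1$. By (b), every later label satisfies $|\langle e,\bar t\rangle_*|\le\theta$. Thus $G'_{J+1}(\bar t)=G'_j(\bar t)$.

\medskip\noindent\emph{Step 5: the output is poor.}
Let $s=s(\hat x)$ and $t=t(\hat x)$. The envelope of a $4\sqrt n$-Lipschitz function lies at most $8n\theta$ below it. If $s$ is not short, then $G_{J+1}(s)\ge0$, and \eqref{eq:F} gives $\F(\hat x)\ge-16n\theta>-1/2$.

Suppose $s$ is short. The set $\mathrm{sib}(u_J)$ consists of the decoys of trees $1,\dots,J$, and has $|u_J|\le n-1$ elements. By (a),
\begin{align*}
G_{J+1}(s)&\ge-V_{u_J}(s)\ge-6\theta(n-1)-2\theta-\sum_{u\in\mathrm{sib}(u_J)}\langle e_u,s\rangle_* ,\\
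G'_{J+1}(t)&\ge-2\theta(n-1)+2\sum_{u\in\mathrm{sib}(u_J)}\langle e_u,t\rangle_* .
\end{align*}
The labels have disjoint supports, so Lemma~\ref{lem:cycle} gives $\sum_{u\in\mathrm{sib}(u_J)}\langle e_u,s-2t\rangle_*\le\sum_\gamma E_\gamma(\hat x)$. Substituting in \eqref{eq:F}, we obtain $\F(\hat x)\ge-8n\theta-16n\theta=-1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take
\[
n=\Big\lfloor\sqrt{\frac{a}{1536\,\eps}}\Big\rfloor,\qquad r=\Big\lfloor\sqrt{\frac{b}{816\,n\eps}}\Big\rfloor .
\]
For large $C$, the hypotheses give $1\le n,r\le b/\eps$, $\ell=O(\log(b/\eps))$ and $n\ge4\ell$. Hence $J\ge n/(2\ell)$.

Let $R_0=\sqrt{4rnM}$, and replace $\F(x)$ by $8\eps\,\F(R_0x/R)$. The new weights do not depend on the random choices. By Lemma~\ref{lem:instance}, the new loss has smoothness constant $1536\,\eps n^2/R^2\le L_f$. There is a solution with norm at most $R$ and penalty at most $816\,\eps nr^2\le b$. So the new loss lies in $\mathcal P(L_f,R,b)$.

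By Lemma~\ref{lem:hard}, an algorithm with at most $rJ$ rounds has expected error at least $8\eps/4=2\eps$ on the random loss. It therefore has expected error at least $2\eps$ on some fixed loss. Consequently
\[
N>rJ\ge\frac{nr}{2\ell}\ge\frac{(a/\eps)^{1/4}(b/\eps)^{1/2}}{C\log(b/\eps)} .
\]
Finally, $p=4rd$ and $\Lambda R/\eps=8p\lambda R_0$ are polynomially bounded in $n$, $r$ and $B$.
\end{proof}

\subsection{Other penalties}

\begin{proof}[Proof of Theorem \ref{thm:q}]
Constants may depend on $q$, and ``polynomial'' means $(p\Gamma)^{O(1)}$.

\medskip\noindent\emph{Outer iteration.}
Normalize $R=\eps=1$, let $c_q=1/(q-1)$, and redefine
\[
\rho_g(x,\nu)=(\|x_{[g]}\|_q^q+\nu^q)^{1/q},\qquad
\phi=\sum_g\lambda_g\rho_g(\cdot,\mu)\Big(c_q+\log\frac{\rho_g(\cdot,\mu)}\mu\Big),
\]
\[
\beta=\frac a{2b\,(c_q+\log(2p\Gamma))},\qquad
\omega(\rho)=\rho+\kappa\rho\Big(c_q+\log\frac\rho\mu\Big),\qquad w(\rho)=\frac{\omega'(\rho)}{\rho^{q-1}} .
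\]
The functions $\Hc_\mu$ and $\phi$ are convex and differentiable, so Lemma~\ref{lem:outer} holds. Since $\phi(0)\ge0$, $\nabla\phi(0)=0$ and $\beta\phi(x^\star)\le a$, we again have $\mathcal E_0\le2a$. The induction in the proof of Theorem~\ref{thm:upper} then gives $\|z_\mu\|_2\le3$, and $\nabla P_\mu(z_\mu)=0$ gives a polynomial bound on $\|v\|_q$.

The partial derivatives of the $g$th term of $P_\mu$ are $\lambda_gw(\rho_g)\,\mathrm{sign}(z_i)|z_i|^{q-1}$. So on the ball of radius $4$, $\nabla P_\mu$ is H\"older continuous with exponent $\min(1,q-1)$ and a polynomial constant. The induction therefore closes if $z_\mu$ is computed to a suitable inverse polynomial accuracy.

\medskip\noindent\emph{Inner iteration.}
Coordinates with $v_i=0$ vanish in every $z_\nu$ and can be dropped. After changes of sign, assume $v>0$. Let $X_i(\eta)$ be the root $\xi\in(0,v_i]$ of
\[
\alpha(\xi-v_i)+\xi^{q-1}\sum_{g\ni i}\lambda_gw(\eta_g)=0 .
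\]
Processor $i$ can compute it locally, and $z_\nu=X(\rho^\nu)$. Since $\rho\omega''=\kappa\le(q-1)\omega'$, the function $w$ is nonincreasing, so $X$ is monotone. Since $\tau^{q-1}w(\tau\rho)\ge w(\rho)$ for $\tau\ge1$, we have $X(\tau\eta)\le\tau X(\eta)$. The proof of Lemma~\ref{lem:compare} used only these two properties, so the lemma holds.

Use stages as before, with $2^S\mu$ a polynomial upper bound on $\|v\|_q$. Under \eqref{eq:inv}, $z_\nu$ lies in the box $[X(\eta^-),X(\eta^+)]$, and $X(\eta^+)\le8X(\eta^-)$. So each $z_i$ and each $\rho_g(z,\nu)$ varies by at most a factor of $8$ over the box. The Hessian of $\omega(\rho_g(z,\nu))$ with respect to $z_{[g]}$ is
\[
(q-1)\,\omega'(\rho_g)\,(\Delta_g-\Theta_g)+\kappa\Theta_g,\qquad
\Delta_g=\rho_g^{1-q}\diag(z_i^{q-2}),\quad \Theta_g=\rho_g^{1-2q}\big(z_i^{q-1}z_{i'}^{q-1}\big)_{i,i'} .
\]
The Cauchy--Schwarz inequality gives $0\preceq\Theta_g\preceq\Delta_g$. Hence this Hessian lies between $\kappa\Delta_g$ and $(q-1)\omega'(\rho_g)\Delta_g$.

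On the box, $\omega'\le\bar\omega=1+O(\kappa\log(p\Gamma))$. Let $W=\alpha I+C_q\bar\omega\sum_g\lambda_g\Delta_g$, with $\Delta_g$ evaluated at $X(\eta^-)$ and $C_q$ large. Then $W/Q\preceq\nabla^2P_\nu\preceq W$ on the box, with $Q=O(k/\beta+\log(p\Gamma))$. Since $z_{[g]}^T\Delta_gz_{[g]}\le\rho_g$, the box has polynomial diameter in $\|\cdot\|_W$.

Apply the accelerated projected gradient method of Auslender and Teboulle (2006) in this norm. It evaluates gradients only in the box, and after $t$ steps its error is $O(t^{-2})$ times the squared initial distance to $z_\nu$. Since $W$ is diagonal, each step takes one round. Restarting every $O(\sqrt Q)$ steps halves the distance to $z_\nu$. As $W\succeq\alpha I$, any inverse polynomial Euclidean accuracy is reached in $O(\sqrt Q\log(p\Gamma))$ rounds. This preserves \eqref{eq:inv}, and the rounds are counted as before.

\medskip\noindent\emph{Lower bound.}
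Let $\psi_q(\xi,\zeta)=\|(\xi,\zeta)\|_q-2^{1/q-1}(\xi+\zeta)\ge0$. On the unit circle, $\psi_q$ vanishes only at the point with $\xi=\zeta>0$, and its second derivative along the circle is positive there. By compactness and homogeneity, $\psi_q\ge c'_q\psi_2$ for some $c'_q>0$. Take $\lambda=18r/(c'_qM)$, and replace $\sqrt2$ by $2^{1/q}$ in the linear term of $f_j$. Then Lemma~\ref{lem:cycle} holds with $\psi_q$ in the definition of $E_\gamma$. The rest of the proof is unchanged, apart from the constant in $\Hc(x^\star)=O(nr^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fused}]
Take $d=8(NB+1)$ disjoint paths with $2N+1$ vertices each. Choose $\lambda$ so that $\|K\|_2R\lambda\sqrt{2Nd}=c$, and note that $\|K\|_2\le2$. Let $\tau=R/\sqrt{d(2N+1)}$, let $\sigma$ be uniform on $\{\pm1\}^d$, and put
\[
f(x)=\frac{L_f}2\sum_{\gamma=1}^d\sum_{i=1}^N(x_{\gamma,i}-\sigma_\gamma\tau)^2 .
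\]
The point $x^\star_{\gamma,i}=\sigma_\gamma\tau$ has norm $R$, and $\F(x^\star)=0=\F^\star$.

Condition on the seed. The last vertex of each path is at distance $N+1$ from the variables in $f$. So the signs of the $d$ outputs $\hat x_{\gamma,2N+1}$ are a function of the broadcasts, and they form one of at most $2^{NB}$ fixed patterns. By Hoeffding's inequality, with probability at least $1-2^{NB}e^{-d/8}\ge1/2$, the vector $\sigma$ differs from each pattern in at least $d/4$ places.

Consider a path with $\sigma_\gamma\hat x_{\gamma,2N+1}\le0$. If $\sigma_\gamma\hat x_{\gamma,i}\ge\tau/2$ for some $i\le N$, its penalty is at least $\lambda\tau/2$. Otherwise its loss is at least $L_fN\tau^2/8$. Since $d\lambda\tau\ge c/(5N)$ and $dL_fN\tau^2\ge a/3$, the expected error is at least $\min\{c/(80N),\,a/192\}$. The same bound then holds for some fixed $\sigma$.
\end{proof}

\end{document}
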